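\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\renewcommand{\IEEEQED}{\IEEEQEDopen}
\newcommand{\eqtri}{\triangleq}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Pt}{\Pr\nolimits_\tau}
\newcommand{\Msync}{\mathsf{M}_n^{\textsf{sync}}}
\newcommand{\Masync}{\mathsf{M}_n^{\textsf{async}}}
\newcommand{\Msym}{\mathsf{M}_n^{\textsf{sym}}}

\begin{document}
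\title{Derandomized Guessing Subject to Distortion\\ for Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guessing subject to distortion is studied for memoryless sources on finite alphabets. It is shown that a guesser needs neither random bits nor a stored list to come within a constant factor of the optimal guessing moment. Suppose that the source, the distortion measure, the distortion level and the moment order $\rho$ are rational, and that the guessing exponent is positive. For each $\varepsilon>0$, a deterministic algorithm is given that computes the $m$-th query in time polynomial in the block size $n$ and in $\log m$. For large $n$, its $\rho$-th guessing moment is at most $1+\varepsilon$ times that of the best asynchronous randomized strategy, and at most $(1+\varepsilon)(1+\rho)^{1+\rho}$ times that of the best list of any complexity. The degree of the polynomial depends on $\varepsilon$ and the other fixed parameters. At interior distortion levels and fixed excess-distortion probability, the same construction gives lossy source codes that are within $O(1)$ bits of the optimum and have polynomial-time decoders.
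\end{abstract}

\section{Introduction}
A guesser submits queries until one of them lies within a prescribed distortion of a hidden sequence $X^n$. The cost is the $\rho$-th moment of the number of queries. The lossless version of this problem goes back to Massey \cite{Massey} and Arikan \cite{Arikan}. Arikan and Merhav \cite{AM} found the optimal exponent of the lossy version. Their list is assembled from covering codes that exist by random selection, and it is exponentially long.

Randomized guessing avoids the list by drawing each query afresh. It was proposed as a model of unsynchronized attackers in \cite{Sal}, and Kuzuoka \cite{Kuz} carried it over to the lossy case. That paper also raised the question of feasibility. Its asymptotically optimal strategy relies on a block quantizer that may be hard to find or to evaluate. Its feasible strategy draws the letters independently, and attains only a min-max exponent where the optimum is a max-min exponent. Universal randomized strategies with the optimal exponent were later given in \cite{CM}.

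This paper asks how close a feasible guesser can come to the optimal moment itself, and whether it needs randomness. We show that, for memoryless sources with a positive guessing exponent, a counter and a deterministic polynomial-time algorithm lose only a constant factor.

\subsection{Contributions}
The first result is an explicit sequence of queries that imitates independent random ones (Theorem~\ref{thm:core}). The user prescribes the type of each query, changing it a subexponential number of times. On a source type class whose rate is bounded away from zero, and up to an exponential factor beyond the least useful list size, the fraction of sequences not yet found is at most that for random queries plus any fixed $\delta>0$. Polynomial tail bounds hold as well. This gives one explicit list that does not depend on the source or the distortion criterion and loses only a polynomial factor on all such type classes (Theorem~\ref{thm:univ}).

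The main result is Theorem~\ref{thm:main}. For a memoryless source with rational parameters and a positive guessing exponent, an explicit list is within a factor $1+\varepsilon$ of the best asynchronous strategy and within a factor $(1+\varepsilon)(1+\rho)^{1+\rho}$ of the best list. For the expected number of queries, the second factor is $4(1+\varepsilon)$. No smoothness or uniqueness of optimal distributions is assumed, and the sources on which i.i.d.\ strategies are suboptimal are included.

Finally, at interior distortion levels we obtain explicit fixed-length lossy codes whose size is optimal up to a constant factor (Theorem~\ref{thm:code}). Their decoders run in polynomial time. No efficient encoder is claimed.

\subsection{Related Work}
One-shot bounds for lossy guessing appear in \cite{SM,Kuz}, and universal randomized guessing is studied in \cite{MC,CM}. The efficient deterministic covering constructions known to us have the optimal rate but lose a growing factor in size. This applies to direct sums of short codes \cite{Dantsin,PZ} and to polar codes \cite{KU}. For example, the construction in \cite{PZ} exceeds the optimal relative radius by $\tilde O(1/\log n)$. The optimal size of a fixed-length lossy code is known up to a constant factor by the work of Kostina and Verd\'u \cite{KV} and Tan \cite{Tan}, where achievability is proved by random coding.

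Our construction is a concatenated code in the sense of Forney \cite{Forney}. Thommesen \cite{Thommesen} showed that an MDS outer code with independently chosen random inner codes attains the random coding exponent for channels. Here a single deterministic inner table is used, and the source blocks supply the randomness. Taking randomness from the input is an idea of Goldreich and Wigderson \cite{GW}, although a guesser never sees its input. The truncated expansion in Lemma~\ref{lem:moments} is the standard way to apply bounded independence to product tests \cite{EGLNV}. The constant $(1+\rho)^{1+\rho}$ and the argument behind it come from min-sum set cover \cite{FLT,BBFT}. In our problem that set cover instance has exponential size.

\subsection{Organization}
Section~\ref{sec:pre} defines the benchmarks and explicit lists. Section~\ref{sec:results} states the results, first for a single type class and then for memoryless sources. The theorems are proved in Section~\ref{sec:proof}, and Section~\ref{sec:end} discusses their limitations. Two auxiliary propositions are proved in the appendices.

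\section{Preliminary}\label{sec:pre}
Let $\cX$ and $\cY$ be finite alphabets, $d\colon\cX\times\cY\to[0,\infty)$ a distortion measure and $\Delta\ge0$ a distortion level. As in \cite{Kuz}, we assume that $\min_y d(x,y)\le\Delta$ for every $x$. A query $\by\in\cY^n$ \emph{succeeds} for $\bx\in\cX^n$ if $\sum_i d(x_i,y_i)\le n\Delta$. A \emph{list} is a sequence $\by_1,\by_2,\dots$ of queries, and $G$ is the index of the first success. Logarithms are to base $2$ unless written $\ln$. Constants in $O(\cdot)$ terms may depend on the alphabets and on the parameters declared fixed.

\begin{definition}
A family of lists, one for each $n$, is \emph{explicit} if a deterministic algorithm computes $\by_m$ from $(n,m)$ in time polynomial in $n$ and $\log m$.
\end{definition}

We use the method of types \cite{CK}. The letters $\tau$ and $\sigma$ denote types of length $n$ on $\cX$ and $\cY$, and $\cT_\tau,\cT_\sigma$ are their type classes. Under $\Pt$ and $\Ex_\tau$, the hidden sequence is uniform on $\cT_\tau$. For a joint type $W$ with marginals $\tau,\sigma$ and mutual information $I(W)$, put
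\begin{align}
p(W)\eqtri\frac{|\cT_W|}{|\cT_\tau||\cT_\sigma|}=2^{-nI(W)+O(\log n)}.\label{eq:pW}
\end{align}
This is the fraction of $\cT_\sigma$ that has joint type $W$ with a given $\bx\in\cT_\tau$, and also the fraction of $\cT_\tau$ that has joint type $W$ with a given $\by\in\cT_\sigma$. Call $W$ \emph{accepted} if its mean distortion is at most $\Delta$. Let $p(\tau,\sigma)$ be the sum of $p(W)$ over accepted $W$ with marginals $\tau,\sigma$. Let $R_n(\tau)$ be the least $I(W)$ over accepted $W$ with first marginal $\tau$. Then
\begin{align}
p^*(\tau)\eqtri\max_\sigma p(\tau,\sigma)=2^{-nR_n(\tau)+O(\log n)}.\label{eq:pstar}
\end{align}

Now let $X^n$ be i.i.d.\ with a distribution $P$ of full support, and fix $\rho>0$. We consider the infimum of $\Ex[G^\rho]$ over three classes of strategies.
\begin{itemize}
\item $\Msync$: all lists.
\item $\Masync$: independent queries drawn from one arbitrary distribution on $\cY^n$. This is the asynchronous model of \cite{Kuz}.
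\item $\Msym$: independent queries whose distributions are invariant under permutations of the coordinates and may change from one query to the next.
\end{itemize}
With $R(Q|\Delta)$ the rate-distortion function, the guessing exponent of \cite{AM} is
\[
E_\rho\eqtri\sup_Q\left[\rho R(Q|\Delta)-D(Q\Vert P)\right].
\]
It is positive, in particular, when $R(P|\Delta)>0$.

\begin{proposition}\label{prop:bench}
We have $\Msync\le\Msym\le\Masync$ and $\Msync\ge2^{nE_\rho-o(n)}$. If $E_\rho>0$, then
\[
\Msym\le(1+o(1))(1+\rho)^{1+\rho}\,\Msync .
\]
\end{proposition}

The next proposition records what direct sums of short codes achieve. We use it only as a worst-case guarantee.

\begin{proposition}\label{prop:crude}
There is an explicit list, depending only on the alphabets, such that $G\le2^{nR_n(\tau)+o(n)}$ for all $d$, $\Delta$, $\tau$ and $\bx\in\cT_\tau$. The $o(n)$ term depends only on the alphabets.
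\end{proposition}

The propositions are proved in Appendices~\ref{app:bench} and~\ref{app:crude}.

\section{Main Results}\label{sec:results}
\subsection{Bounds for a Single Type Class}
A \emph{schedule} is a sequence $\sigma_1,\sigma_2,\dots$ of types on $\cY$. A \emph{change} is an index $i$ with $\sigma_i\ne\sigma_{i+1}$. For real $m\ge0$, put
\[
\Lambda_\tau(m)\eqtri\sum_{i\le m}p(\tau,\sigma_i).
\]
If the $i$-th query were drawn uniformly from $\cT_{\sigma_i}$, and $p^*(\tau)$ were small, the first $m$ queries would all fail with probability close to $\rme^{-\Lambda_\tau(m)}$. Deterministic queries can do as well.

\begin{theorem}\label{thm:core}
Fix rational numbers $r,\delta\in(0,1]$ and positive integers $h,D$. There are a constant $\eta\in(0,1/2)$ and a deterministic algorithm that computes a word $\by_m(\sigma)\in\cT_\sigma$ from $(n,m,\sigma)$, in time polynomial in $n$ and $\log m$, such that the following holds for all large $n$.

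Take any $d$ and $\Delta$, any schedule with at most $2^{\sqrt n}$ changes, any $\tau$ with $R_n(\tau)\ge2r$, and any $m\le2^{n(R_n(\tau)+\eta)}$. Write $\Lambda=\Lambda_\tau(m)$. Then the list $(\by_i(\sigma_i))_{i\ge1}$ satisfies
\begin{align}
\Pt\{G>m\}&\le\rme^{-\Lambda}+\delta,\label{eq:c1}\\
\Pt\{G>m\}&\le C_h\Lambda^{-h}+n^{-D},\label{eq:c2}\\
\Pt\{G>m\}&\le(1+\Lambda)^{-1}+7/n,\label{eq:c3}
\end{align}
where $C_h$ depends only on $h$.
\end{theorem}

The theorem is proved in Sections~\ref{sec:construct} and~\ref{sec:proof_core}. The term $n^{-D}$ in \eqref{eq:c2} is too large to control a guessing moment. The next theorem removes it at the price of a polynomial factor.

\begin{theorem}\label{thm:univ}
Fix a rational $r\in(0,1]$ and a positive integer $h$. There are a constant $D_0$ and an explicit list, depending only on the alphabets, $r$ and $h$, such that for large $n$ and all $d,\Delta,\tau$:
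\begin{enumerate}
\item $G\le2^{nR_n(\tau)+o(n)}$ for every $\bx\in\cT_\tau$;
\item if $R_n(\tau)\ge2r$, then $\Ex_\tau[G^h]\le n^{D_0}p^*(\tau)^{-h}$.
\end{enumerate}
\end{theorem}

Every list has $\Pt\{G\le m\}\le mp^*(\tau)$, so the second bound is optimal up to the polynomial factor. The proof is in Section~\ref{sec:proof_univ}.

\subsection{Stationary Memoryless Sources}
The following theorem, proved in Section~\ref{sec:proof_main}, is our main result.

\begin{theorem}\label{thm:main}
Fix rational $P,d,\Delta,\rho$ with $E_\rho>0$, and fix $\varepsilon>0$. There is an explicit list such that, for all large $n$,
\[
\Ex[G^\rho]\le(1+\varepsilon)\,\Msym .
\]
\end{theorem}

Combining it with Proposition~\ref{prop:bench} gives the two comparisons announced above.

\begin{corollary}
Under the same assumptions there is an explicit list such that, for all large $n$,
\[
\Ex[G^\rho]\le(1+\varepsilon)\min\left\{\Masync,\ (1+\rho)^{1+\rho}\Msync\right\}.
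\]
\end{corollary}

\begin{remark}
For the uniform binary source with Hamming distortion and $0<\Delta<1/2$, let $p$ be the fraction of the cube in a ball of radius $n\Delta$. Uniform random queries have moment $(1+o(1))\Gamma(1+\rho)p^{-\rho}$, and every list has moment at least $p^{-\rho}/(1+\rho)$. So the explicit list is within a factor $(1+\varepsilon)\Gamma(2+\rho)$ of optimal, which is $2(1+\varepsilon)$ for $\rho=1$.
\end{remark}

A finite list is also a lossy source code. Let $M^*(n,\epsilon)$ be the least size of a code whose excess-distortion probability is less than $\epsilon$.

\begin{theorem}\label{thm:code}
Fix rational $P,d,\Delta$ and $\epsilon\in(0,1)$, and assume
\begin{align}
\sum_xP(x)\min_yd(x,y)<\Delta<\min_y\sum_xP(x)d(x,y).\label{eq:interior}
\end{align}
For large $n$ there is a code with excess-distortion probability less than $\epsilon$ and size $M=O(M^*(n,\epsilon))$, such that $M$ and the $m$-th codeword are computable deterministically in time polynomial in $n$.
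\end{theorem}

Thus the optimal second-order and third-order terms are attained explicitly. The proof is in Section~\ref{sec:proof_code}.

\section{Proofs}\label{sec:proof}
\subsection{The Construction}\label{sec:construct}
We cut the coordinates into blocks of logarithmic length. A table of polynomial size supplies a seed for each block, and a Reed--Solomon codeword selects the row used in each block. A single row is too short to be likely to match a source block, while the whole table matches every source block many times. Throughout, $n$ is large.

\subsubsection{Parameters}
Choose an even $k\ge2h$ with $(2/\delta)^{k+1}/(k+1)!\le\delta/2$, and put $\eta=r/(300k^3)$. Choose $\xi>0$ so that two joint distributions within $2\xi$ in the maximum norm have mutual informations within $\eta$. Let $b=\lceil A\log n\rceil$, where $A$ is any integer so large that
\begin{align}
2^{\eta b}\ge n^3,\qquad 4|\cX||\cY|\,n\,\rme^{-2\xi^2b}\le n^{-D}.\label{eq:A}
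\end{align}
Let $K=\lfloor n/b\rfloor$. Fix any partition of the coordinates into $K$ blocks of sizes $b$ or $b+1$. Put
\begin{align*}
\pi_0&=2^{-\lceil11\eta b\rceil},&\delta_0&=\pi_0^{6k^3},\\
q&=\delta_0^{-3},&\kappa&=\lfloor\eta Kb/\log q\rfloor .
\end{align*}
Then $q$ is a power of two, $K\le q\le n^{O(1)}$, $8\kappa\le K=o(n)$, and $q^\kappa=2^{\eta n-O(\log n)}$.

Let $R_{\max}=\lceil\log|\cY|\rceil+1$ and $\cR=\{r,r+\eta,r+2\eta,\dots\}\cap[0,R_{\max}]$. For $R\in\cR$ put $L_R=2^{\lfloor b(R-6\eta)\rfloor}$.

\subsubsection{Sampling one block}
A \emph{context} for block $j$ is a pair $s=(R,c)$. Here $R\in\cR$, and $c$ is a vector of counts of letters of $\cY$ whose total is the number of coordinates in blocks $j,\dots,K$. Let $\beta$ be the size of block $j$. For $w\in\cY^\beta$, let $H_s(w)$ be the probability that a uniformly random arrangement of the letters counted by $c$ begins with $w$. Call $w$ \emph{feasible} if $H_s(w)>0$.

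Put $\nu=(b+2)^{|\cY|}$ and $Z=2n^2\nu|\cY|^{b+1}$. The elements of $\{1,\dots,Z\}$ are called \emph{seeds}. We define a map $\varphi_s$ from seeds to feasible words. Each feasible $w$, with type class $\cT(w)$, receives
\[
\left\lfloor Z(1-n^{-2})H_s(w)+\frac{Z}{n^2\nu|\cT(w)|}\right\rfloor
\]
seeds, which are called \emph{regular}. These numbers sum to at most $Z$. The remaining seeds are sent to one fixed feasible word. The number above depends only on the type of $w$, and its second summand is at least $2$. Hence a uniform seed is regular and yields $w$ with probability at least
\begin{align}
(1-n^{-2})H_s(w)+\frac{1}{2n^2\nu|\cT(w)|}.\label{eq:sampler}
\end{align}

A joint type $V$ of length $\beta$ is \emph{admissible} for $s$ if $|I(V)-R|\le4\eta$ and its second marginal is the type of a feasible word. A seed $z$ \emph{matches} $x\in\cX^\beta$ \emph{with} $V$ if $z$ is regular, $V$ is admissible, and $(x,\varphi_s(z))$ has joint type $V$. For $x$ whose type is the first marginal of $V$, the probability $\theta_s(V)$ of this event under a uniform seed does not depend on $x$.

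By \eqref{eq:pW} at length $\beta$, the sum of $p(V)$ over all admissible $V$ is at most
\[
\bar p_R=2^{-b(R-4\eta)+O(\log b)} .
\]
By \eqref{eq:sampler}, we have $p(V)/(2n^2\nu)\le\theta_s(V)\le p(V)$ for admissible $V$. Together with \eqref{eq:A}, this gives
\begin{align}
L_R\,\theta_s(V)\ge2\pi_0,\qquad L_R\,\bar p_R\le n^{-3}.\label{eq:sub}
\end{align}

\subsubsection{The table}
The table has one row for each $a\in\FF_q$, and each row contains $\max_RL_R$ seeds. Given $s=(R,c)$ and $x$, scan the first $L_R$ entries of row $a$. If one of them matches $x$, and the first such entry matches with $V$, we say that the row has \emph{label} $V$ at $(s,x)$. Let $\pi_s(V)$ be the probability of this event for a row of independent uniform seeds, when the type of $x$ is the first marginal of $V$. It does not depend on the choice of such $x$, and by \eqref{eq:sub},
\begin{align}
\pi_s(V)\ge(1-n^{-3})L_R\,\theta_s(V)\ge\tfrac32\pi_0 .\label{eq:pi}
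\end{align}

\begin{lemma}\label{lem:table}
A table with the following two properties can be found deterministically in time polynomial in $n$.
\begin{enumerate}
\item[(T1)] For every $s$, every admissible $V$ and every $x$ whose type is the first marginal of $V$, the fraction of rows with label $V$ at $(s,x)$ is within $\delta_0$ of $\pi_s(V)$.
\item[(T2)] Let $k'\le k$. Let $a_1,\dots,a_{k'}$ be distinct rows and $s_1,\dots,s_{k'}$ contexts for one block. Let $V_i$ be admissible for $s_i$, with a common first marginal. Among the words $x$ of that type, the fraction for which row $a_i$ has label $V_i$ at $(s_i,x)$ for every $i$ is within $\delta_0$ of $\prod_i\pi_{s_i}(V_i)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fill the table with independent uniform seeds. Each of the $n^{O(1)}$ fractions $U$ in (T1) and (T2) has the stated value as its mean. We claim that
\begin{align}
\Pr\{|U-\Ex U|>u\}\le2\exp(-2u^2/\delta_0^3).\label{eq:conc}
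\end{align}
For (T1) this is Hoeffding's inequality \cite{Hoeffding}, because the $q=\delta_0^{-3}$ rows are independent.

For (T2), write $s_i=(R_i,c_i)$. Only the first $L_{R_i}$ entries of row $a_i$ matter. Replacing one of them can alter the label only at words $x$ matched by the old or the new entry. These form a fraction at most $2\bar p_{R_i}$ of the type class. The squares of these bounds sum to at most
\[
\sum_i4L_{R_i}\bar p_{R_i}^{\,2}\le2^{-b(r-2\eta)+O(\log b)}\le\delta_0^3,
\]
since $r=300k^3\eta$ and $\delta_0^3=2^{-198k^3\eta b+O(1)}$. So \eqref{eq:conc} follows from the bounded differences inequality \cite{McDiarmid}.

By \eqref{eq:conc}, $\Ex[((U-\Ex U)/\delta_0)^{2t}]=O_t(\delta_0^t)$ for each integer $t$. Since $\delta_0\le1/n$, we can fix a constant $t$ such that
\[
\Psi=\sum_U\left(\frac{U-\Ex U}{\delta_0}\right)^{2t}
\]
has mean less than $1$. Fix the entries one at a time so that the conditional mean of $\Psi$ never increases. At the end $\Psi<1$, which implies (T1) and (T2).

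It remains to compute the conditional means. After expansion, $\Psi$ is a linear combination of polynomially many products, each of a bounded number of label indicators. The conditional mean of such a product factors over the rows. For one row, it is found by dynamic programming along the entries, where the state records which of the boundedly many labels have been determined. All numbers are rationals of polynomial length.
\end{IEEEproof}

\subsubsection{The queries}
For $R\in\cR$, \emph{epoch} $R$ consists of the indices $m$ with $2^{\lfloor nR\rfloor}\le m<2^{\lfloor n(R+\eta)\rfloor}$. Divide it into consecutive \emph{batches} of size
\begin{align}
B_R=q^\kappa L_R^K=2^{n(R-5\eta)+o(n)}.\label{eq:batch}
\end{align}
The division is exact because $B_R$ is a power of two smaller than $2^{\lfloor nR\rfloor}$. There are at most $2^{6\eta n+o(n)}\le q^{7\kappa}$ batches in all.

The polynomials over $\FF_q$ of degree less than $8\kappa$ form $q^{7\kappa}$ cosets of the space of polynomials of degree less than $\kappa$. Assign distinct cosets to the batches by reading the batch number as the $7\kappa$ highest coefficients. Identify the $B_R$ indices of a batch with the tuples $(f,\ell_1,\dots,\ell_K)$, where $f$ is in its coset and $1\le\ell_j\le L_R$. Fix distinct points $\alpha_1,\dots,\alpha_K\in\FF_q$.

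To compute $\by_m(\sigma)$, find the tuple of $m$ and start from the context $(R,n\sigma)$. For $j=1,\dots,K$, read the seed $z$ in row $f(\alpha_j)$ and column $\ell_j$ of the table. Write $\varphi_s(z)$ in block $j$, where $s$ is the current context, and subtract its letter counts from the context. The result has type $\sigma$. For $m$ outside all epochs, let $\by_m(\sigma)$ be the first word of $\cT_\sigma$. The computation takes polynomial time and does not involve $d$ or $\Delta$.

\subsection{Proof of Theorem~\ref{thm:core}}\label{sec:proof_core}
Call $\bx\in\cT_\tau$ \emph{balanced} if the type of each block is within $\xi$ of $\tau$ in the maximum norm. Hoeffding's inequality for sampling without replacement \cite{Hoeffding} and \eqref{eq:A} give
\begin{align}
\Pt\{X^n\text{ is not balanced}\}\le n^{-D}/2.\label{eq:unbal}
\end{align}
Condition on balanced block types $\tau_1,\dots,\tau_K$. The blocks $x_1,\dots,x_K$ of $X^n$ are then independent and uniform on their type classes.

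For the analysis only, we trim the labels. Let $s$ be a context for block $j$, and let $V$ be admissible for $s$ with first marginal $\tau_j$. Among the rows with label $V$ at $(s,x_j)$, choose a uniformly random subset $S_j(s,V)$ of size $\lfloor q(\pi_s(V)-\delta_0)\rfloor$. This is possible by (T1). Make these choices independently for different $j$. The point of trimming is that
\[
\bar\pi_s(V)\eqtri|S_j(s,V)|/q
\]
is not random. By \eqref{eq:pi},
\begin{align}
\pi_s(V)\ge\bar\pi_s(V)\ge\pi_s(V)-2\delta_0\ge\pi_0.\label{eq:pibar}
\end{align}

Call a batch \emph{used} if all its indices are at most $m$ and the schedule is constant on it. Consider a used batch in epoch $R$ with type $\sigma$. A \emph{path} for it is a sequence $(V_1,\dots,V_K)$ of block joint types whose total distortion is at most $n\Delta$, such that $V_j$ has first marginal $\tau_j$ and is admissible for $s_j$. Here $s_1=(R,n\sigma)$, and $s_{j+1}$ is obtained from $s_j$ by subtracting the $\cY$-counts of $V_j$.

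A polynomial $f$ in the coset of the batch \emph{follows} the path if $f(\alpha_j)\in S_j(s_j,V_j)$ for all $j$. A row has at most one label at $(s,x_j)$, so by induction on $j$, each $f$ follows at most one path. If it does follow one, choosing $\ell_j$ to be the first matching column in each block gives a successful query in the batch.

Let $N$ be the number of polynomials, over all used batches, that follow a path. Then $G>m$ implies $N=0$. Put
\[
\lambda\eqtri\sum_{\text{used batches}}q^\kappa\sum_{\text{paths}}\prod_{j=1}^K\bar\pi_{s_j}(V_j),
\qquad \zeta\eqtri2^{-\eta n/20}.
\]

\begin{lemma}\label{lem:moments}
For $1\le k'\le k$,
\[
\left|\Ex[N(N-1)\cdots(N-k'+1)]-\lambda^{k'}\right|\le\zeta\lambda^{k'}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $k'$ used batches, not necessarily distinct, and a path for each. Let $S_{ij}$ and $\bar\pi_{ij}$ be the trimmed set and its density for path $i$ at block $j$. For $\bm a\in\FF_q^{k'}$ define
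\[
w_j(\bm a)=\frac{\Pr\{a_i\in S_{ij}\text{ for all }i\}}{\prod_i\bar\pi_{ij}}.
\]
Draw $f_1,\dots,f_{k'}$ independently and uniformly from the cosets of the batches. Write $w_j$ for the value at $\bm a_j=(f_1(\alpha_j),\dots,f_{k'}(\alpha_j))$, and let $\mathcal D$ be the event that the $f_i$ are distinct. The blocks are independent, and distinct batches have disjoint cosets. So the lemma follows, by summing over batches and paths, once we show
\begin{align}
\Bigl|\Ex\Bigl[\bm 1_{\mathcal D}\prod_{j=1}^Kw_j\Bigr]-1\Bigr|\le\zeta.\label{eq:goal}
\end{align}

The sizes of the sets $S_{ij}$ are fixed, so the average of $w_j(\bm a)$ over all $\bm a$ is exactly $1$. Also $0\le w_j\le\pi_0^{-k}$. By (T1) and \eqref{eq:pibar}, a labelled row survives trimming with probability at least $1-3\delta_0/\pi_0$. Hence (T2) gives, when the entries of $\bm a$ are distinct,
\begin{align}
|w_j(\bm a)-1|=O(\delta_0\pi_0^{-k})\le\tfrac12\pi_0^{5k^3}.\label{eq:wdist}
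\end{align}
The other vectors $\bm a$ form a fraction at most $k^2/q$. Therefore $v_j=w_j-1$ satisfies
\[
\Ex v_j=0,\qquad \Ex|v_j|\le\pi_0^{5k^3}.
\]

Write $v_S=\prod_{j\in S}v_j$. Grouping the subsets of size at least $\kappa$ by their first $\kappa$ elements gives
\[
\prod_{j=1}^Kw_j=\underbrace{\sum_{|S|<\kappa}v_S}_{\Sigma_1}
+\underbrace{\sum_{|S|=\kappa}v_S\prod_{j>\max S}w_j}_{\Sigma_2}.
\]
Any $\kappa$ of the vectors $\bm a_j$ are independent and uniform, by polynomial interpolation. Thus $\Ex\Sigma_1=1$. Moreover $|\Sigma_1|\le2^K\pi_0^{-k\kappa}$ and $\Pr(\mathcal D^c)\le k^2q^{-\kappa}$, so
\[
\left|\Ex[\bm 1_{\mathcal D}\Sigma_1]-1\right|\le k^22^K\pi_0^{k^3\kappa}.
\]

Two distinct polynomials agree at fewer than $8\kappa$ points. On $\mathcal D$, at most $4k^2\kappa$ of the vectors $\bm a_j$ therefore have a repeated entry. By \eqref{eq:wdist}, any product of $w_j$ over a set of blocks is then at most $2\pi_0^{-4k^3\kappa}$. Since $\Ex|v_S|\le\pi_0^{5k^3\kappa}$ for $|S|=\kappa$,
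\[
\Ex[\bm 1_{\mathcal D}|\Sigma_2|]\le2^{K+1}\pi_0^{k^3\kappa}.
\]
Finally, $\pi_0^{k^3\kappa}=q^{-\kappa/18}=2^{-\eta n/18+o(n)}$ and $K=o(n)$. This proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{lemma}\label{lem:mean}
We have $\lambda\ge(1-4/n)\Lambda-1/n$.
\end{lemma}

\begin{IEEEproof}
Fix $\bx$ with the given block types. Consider a used batch in epoch $R$ with type $\sigma$, and let $Y^n$ be uniform on $\cT_\sigma$. By \eqref{eq:sampler}, \eqref{eq:pi} and \eqref{eq:pibar}, the number $\bar\pi_{s_j}(V_j)$ is at least $(1-3n^{-2})L_R$ times the conditional probability that block $j$ of $(\bx,Y^n)$ has joint type $V_j$, given the remaining counts in $s_j$. The batch thus contributes to $\lambda$ at least
\begin{align}
(1-3/n)B_R\Pr\{\text{the block types form a path}\}.\label{eq:contrib}
\end{align}

Every epoch $R$ that contains an index at most $m$ satisfies
\begin{align}
R_n(\tau)\ge R-2\eta,\label{eq:range}
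\end{align}
because $m\le2^{n(R_n(\tau)+\eta)}$. Let $W$ be accepted, with marginals $\tau,\sigma$ and $I(W)\le R+3\eta$. Then $|I(W)-R|\le3\eta$.

Condition on $(\bx,Y^n)$ having joint type $W$. In each block, the letters of $Y^n$ opposite a given source letter are a sample without replacement. By Hoeffding's inequality, \eqref{eq:A} and balancedness, all block joint types are within $2\xi$ of $W$ with probability at least $1-1/n$. They are then admissible and form a path. So \eqref{eq:contrib} is at least $(1-4/n)B_R$ times the sum of $p(W)$ over these $W$.

Three parts of $\Lambda$ have been omitted.
\begin{itemize}
\item The indices before the first epoch contribute at most $2^{nr}p^*(\tau)\le2^{-nr+O(\log n)}$.
\item In epoch $R$, the joint types with $I(W)>R+3\eta$ contribute at most $2^{n(R+\eta)}2^{-n(R+3\eta)+O(\log n)}$. There are $O(1)$ epochs.
\item At most $2^{\sqrt n}+1$ batches contain an index at most $m$ without being used. By \eqref{eq:batch} and \eqref{eq:range}, each contributes at most $B_Rp^*(\tau)\le2^{-3\eta n+o(n)}$.
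\end{itemize}
Their total is less than $1/n$.
\end{IEEEproof}

We now bound $\Pr\{N=0\}$ in three ways. The case $\lambda=0$ is trivial by Lemma~\ref{lem:mean}, so assume $\lambda>0$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:moments},
\begin{align}
\Pr\{N=0\}\le1-\frac{(\Ex N)^2}{\Ex N^2}\le\frac1{1+\lambda}+3\zeta.\label{eq:CS}
\end{align}
Lemma~\ref{lem:mean} gives $1+\lambda\ge(1-4/n)(1+\Lambda)$. Averaging over the balanced block types and adding \eqref{eq:unbal} proves \eqref{eq:c3}.

If $\lambda\le2/\delta$, Bonferroni's inequality of even order $k$ gives
\[
\Pr\{N=0\}\le\sum_{i=0}^k\frac{(-\lambda)^i}{i!}+\zeta\rme^\lambda\le\rme^{-\lambda}+\frac\delta2+o(1).
\]
If $\lambda>2/\delta$, the same final bound follows from \eqref{eq:CS}. By Lemma~\ref{lem:mean}, $\rme^{-\lambda}\le\rme^{-\Lambda}+O(1/n)$. This proves \eqref{eq:c1}.

Lastly, $\Ex(N-\lambda)^{2h}$ is a linear combination of products of a power of $\lambda$ and a factorial moment of $N$, of total degree at most $2h$. The coefficients depend only on $h$. For $\lambda\ge1$, it therefore differs by $O_h(\zeta\lambda^{2h})$ from the corresponding central moment of a Poisson variable with mean $\lambda$, which is $O_h(\lambda^h)$. Hence $\Pr\{N=0\}=O_h(\lambda^{-h}+\zeta)$. If $\Lambda\ge3$, then $\lambda\ge\Lambda/2$, and we obtain
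\begin{align}
\Pt\{G>m,\ X^n\text{ balanced}\}\le C_h(\Lambda^{-h}+\zeta).\label{eq:bal}
\end{align}
For $\Lambda<3$ this holds on taking $C_h\ge3^h$. Adding \eqref{eq:unbal} proves \eqref{eq:c2}.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:univ}}\label{sec:proof_univ}
The error $\zeta$ in \eqref{eq:bal} is exponentially small. So it suffices to find a few partitions such that every sequence is balanced for one of them. We use two known results.
\begin{itemize}
\item For every large $K$, a $4$-regular graph on $K$ vertices whose nontrivial normalized eigenvalues have absolute value at most $0.9$ can be constructed in polynomial time \cite{Alon}.
\item For a random walk $(u_1,\dots,u_b)$ on this graph with uniform start, and any functions $g_i$ with values in $[0,1]$, the average $\frac1b\sum_ig_i(u_i)$ deviates from its mean by $t$ or more with probability at most $2\exp(-t^2b/40)$ \cite{Healy}.
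\end{itemize}

Take the construction of Section~\ref{sec:construct} with $h+1$ in place of $h$ and $\delta=D=1$. Increase $A$, if necessary, so that $2|\cX|K\exp(-\xi^2b/160)<1$.

Identify the vertices with $\mathbb Z_K$, and arrange $Kb$ of the coordinates in a $b\times K$ array. A walk defines a partition whose block $j$ consists of the cells $(i,j+u_i)$ for $i=1,\dots,b$. Each of the fewer than $b$ remaining coordinates is added to a different fixed block. There are $K4^{b-1}=n^{O(1)}$ walks.

Fix $\bx$. Apply the second result with $t=\xi/2$ to each block and each letter. By a union bound, for some walk the array part of every block has type within $\xi/2$ of the type of the whole array. The remaining coordinates change these types by $O(1/b)$. So $\bx$ is balanced for that partition.

For each partition and each $\sigma$, form the list $(\by_m(\sigma))_{m\ge1}$. Run these $J_0=n^{O(1)}$ lists in rotation, and alternate the result with the list of Proposition~\ref{prop:crude}. This proves the first assertion. By \eqref{eq:pstar}, it also shows that $Gp^*(\tau)\le2^{o(n)}$ on $\cT_\tau$.

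Now let $R_n(\tau)\ge2r$ and $1\le t\le2^{o(n)}$. Apply \eqref{eq:bal} to each partition, with $m=\lceil t/p^*(\tau)\rceil$ and the constant schedule that attains $p^*(\tau)$. Summing over the partitions gives
\[
\Pt\{Gp^*(\tau)>4J_0t\}\le J_0C_{h+1}(t^{-h-1}+\zeta).
\]
Multiply by $ht^{h-1}$ and integrate up to $2^{o(n)}$. Since $\zeta$ is exponentially small, $\Ex_\tau[(Gp^*(\tau))^h]=O(J_0^{h+1})$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}
It suffices to obtain a factor $1+O(\varepsilon)$ for small rational $\varepsilon$, with an implied constant depending only on $\rho$. Fix a rational $r\in(0,1]$ with $2\rho r<E_\rho$. Call $\tau$ \emph{hard} if $R_n(\tau)\ge2r$. Put $\bar M=2^{nR_{\max}}$.

\subsubsection{Computing a schedule}
Let $m_i=(1+\varepsilon)^i$, and let $i^*=O(n)$ be least with $m_{i^*}\ge\bar M$. Introduce variables $u_{i,\sigma}\ge0$ for $0\le i\le i^*$, subject to $\sum_{i'\le i}\sum_\sigma u_{i',\sigma}\le m_i$ for each $i$. Define
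\begin{align*}
\Lambda^u_{\tau,i}&=\sum_{i'\le i}\sum_\sigma u_{i',\sigma}\,p(\tau,\sigma),\\
F(u)&=\sum_{\tau\text{ hard}}P^n(\cT_\tau)\sum_{i=0}^{i^*}(m_{i+1}^\rho-m_i^\rho)\,\rme^{-\Lambda^u_{\tau,i}}.
\end{align*}

Consider any strategy in the class defining $\Msym$, and let $T$ be its number of queries. Let $u_{i,\sigma}$ be its expected number of queries of type $\sigma$ with index in $(m_{i-1},m_i]$, where $m_{-1}=0$. For hard $\tau$, each query succeeds with probability at most $p^*(\tau)$, which is exponentially small. Hence
\[
\Pt\{T>m_i\}\ge\exp\left(-\Lambda^u_{\tau,i}/(1-p^*(\tau))\right).
\]
Treating the cases $\Lambda^u_{\tau,i}\le n^2$ and $\Lambda^u_{\tau,i}>n^2$ separately, we get
\[
\rme^{-\Lambda^u_{\tau,i}}\le(1+o(1))\Pt\{T>m_i\}+\rme^{-n^2}.
\]
Since the grid is geometric, summation yields
\[
\min F\le(1+\varepsilon)^\rho(1+o(1))\Msym+o(1).
\]

The function $F$ is convex and has polynomially many variables. On the feasible polytope it is $2^{O(n)}$-Lipschitz and can be evaluated to polynomially many digits in polynomial time. The ellipsoid method \cite{GLS} therefore finds a feasible $u$ with $F(u)\le\min F+1$ in deterministic polynomial time.

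Define the \emph{main schedule} by listing $\lfloor u_{i,\sigma}\rfloor$ copies of each $\sigma$, for $i=0,1,\dots,i^*$ in turn, followed by one fixed type. It has polynomially many changes. For hard $\tau$, rounding costs at most $n^{O(1)}p^*(\tau)=o(1)$, so $\Lambda_\tau(m_i)\ge\Lambda^u_{\tau,i}-o(1)$. Define $\mu_\tau$ by
\[
\mu_\tau^\rho=\int_0^{\bar M}\rho\,m^{\rho-1}\rme^{-\Lambda_\tau(m)}\,dm .
\]
Since $\Msym\to\infty$, we have shown that
\begin{align}
\sum_{\tau\text{ hard}}P^n(\cT_\tau)\,\mu_\tau^\rho\le(1+O(\varepsilon))\Msym .\label{eq:sched}
\end{align}

For $m\le\bar M$, we have $\mu_\tau^\rho\ge m^\rho\rme^{-\Lambda_\tau(m)}$. Taking $m=1/p^*(\tau)$ and $m=\rme^{1/\rho}\mu_\tau$ in turn gives
\begin{align}
&\mu_\tau\,p^*(\tau)\ge\rme^{-1/\rho},\label{eq:mu1}\\
&\Lambda_\tau(\rme^{1/\rho}\mu_\tau)\ge1\quad\text{if }\rme^{1/\rho}\mu_\tau\le\bar M.\label{eq:mu2}
\end{align}

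\subsubsection{Three lists}
We also need a \emph{replay schedule}. For each $j\le nR_{\max}$, fill the positions from $2^j$ to $2^{j+1}-1$ as follows. For each $i\le j$, insert the first $2^i$ entries of the main schedule, with each entry repeated $\lfloor2^{(j-i)/2}/4\rfloor$ times in succession. These fit because $\sum_{l\ge0}2^{-l/2}<4$. All other positions receive one fixed type. The replay schedule has polynomially many changes, and its intensity $\Lambda'_\tau$ satisfies
\begin{align}
\Lambda'_\tau(2^{j+1})\ge\lfloor2^{(j-i)/2}/4\rfloor\,\Lambda_\tau(2^i).\label{eq:replay}
\end{align}

Fix an integer $h\ge2\rho+2$. Let $G_3$ be the number of queries for the list of Theorem~\ref{thm:univ}, and let $D_0$ be the constant there. Fix an integer $D\ge(\rho+1)D_0$. Apply Theorem~\ref{thm:core} with $r,h,D$ and a constant $\delta$ chosen below. Let $G_1$ and $G_2$ be the numbers of queries for the main and replay schedules.

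Put $J=\lceil1/\varepsilon\rceil+2$. In every $J$ consecutive positions of the final list, take $J-2$ queries from the first list and one from each of the others. The final list is explicit, and
\begin{align}
G\le\frac{J}{J-2}\,G'+J,\quad G'\eqtri\min\{G_1,JG_2,JG_3\}.\label{eq:merge}
\end{align}
By Theorem~\ref{thm:univ}, on $\cT_\tau$ we always have
\begin{align}
G'\le2^{nR_n(\tau)+o(n)}<2^{n(R_n(\tau)+\eta)}\le\bar M.\label{eq:cap}
\end{align}
So $\Pt\{G'>m\}=0$ whenever $m$ is outside the range of Theorem~\ref{thm:core}. Also, the types that are not hard contribute at most $2^{2\rho rn+o(n)}$ to $\Ex[G'^\rho]$. This is $o(\Msym)$ by Proposition~\ref{prop:bench}.

\subsubsection{The moment on a hard type}
We claim that for large $n$, all hard $\tau$ and all $t\ge1$,
\begin{align}
\Pt\{G'>t\mu_\tau\}\le Ct^{-\rho-1},\label{eq:UI}
\end{align}
where $C$ depends only on $\rho$, $h$ and $J$. In particular, $C$ does not depend on $\delta$. We may assume that $t$ exceeds a constant of this kind. By \eqref{eq:cap}, we may also assume that $t\mu_\tau\le2^{n(R_n(\tau)+\eta)}$.

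Suppose first that $t\le n^{D_0}$. Choose $i,j$ with
\[
\rme^{1/\rho}\mu_\tau\le2^i<2\rme^{1/\rho}\mu_\tau,\qquad 2^{j+1}\le t\mu_\tau/J<2^{j+2}.
\]
By \eqref{eq:mu2} and \eqref{eq:replay}, $\Lambda'_\tau(t\mu_\tau/J)\ge c\sqrt t$, where $c>0$ depends only on $\rho$ and $J$. Then \eqref{eq:c2} gives
\[
\Pt\{JG_2>t\mu_\tau\}\le C_hc^{-h}t^{-h/2}+n^{-D}\le Ct^{-\rho-1}.
\]
If $t>n^{D_0}$, then Markov's inequality, Theorem~\ref{thm:univ} and \eqref{eq:mu1} give
\[
\Pt\{JG_3>t\mu_\tau\}\le n^{D_0}(J\rme^{1/\rho}/t)^h\le Ct^{-\rho-1}.
\]
This proves \eqref{eq:UI}.

Put $t_0=\max\{1,C\rho/\varepsilon\}$, and choose a rational $\delta\le\varepsilon t_0^{-\rho}$. Write
\[
\Ex_\tau[G'^\rho]=\int_0^{\bar M}\rho\,m^{\rho-1}\Pt\{G'>m\}\,dm .
\]
Use \eqref{eq:c1} for $m\le t_0\mu_\tau$ and \eqref{eq:UI} for larger $m$. We obtain
\[
\Ex_\tau[G'^\rho]\le\left(1+\delta t_0^\rho+C\rho/t_0\right)\mu_\tau^\rho\le(1+2\varepsilon)\mu_\tau^\rho .
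\]
The theorem follows from \eqref{eq:sched} and \eqref{eq:merge}.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:code}}\label{sec:proof_code}
Under \eqref{eq:interior} we have $R(P|\Delta)>0$, and \cite[Theorem~1]{Tan} states that
\begin{align}
\log M^*(n,\epsilon)&=nR(P|\Delta)+\sqrt{n\mathsf V}\,\mathsf Q^{-1}(\epsilon)\nonumber\\
&\quad+\tfrac12\log n+O(1),\label{eq:Tan}
\end{align}
uniformly for $\epsilon$ in compact subsets of $(0,1)$. Here $\mathsf V\ge0$ is the rate-dispersion and $\mathsf Q$ is the Gaussian tail function. Write $M^*=M^*(n,\epsilon)$.

For a distribution $Q$ on $\cY^n$, let $p_Q(\bx)$ be the probability that a query drawn from $Q$ succeeds for $\bx$. Put
\[
\Phi_M(Q)=\Ex\left[(1+Mp_Q(X^n))^{-1}\right].
\]
This is convex in $Q$, so averaging $Q$ over coordinate permutations does not increase it. We claim that there is a constant $C$ such that
\begin{align}
\min_Q\Phi_M(Q)\le\epsilon-10/n\quad\text{whenever }M\ge CM^*.\label{eq:Phi}
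\end{align}

If $\mathsf V=0$, let $Q$ be uniform on an optimal code for $\epsilon/2$. By \eqref{eq:Tan}, this code has $O(M^*)$ words. So $\Phi_M(Q)\le\epsilon/2+O(M^*/M)$, which proves the claim.

If $\mathsf V>0$, put $\epsilon_j=\epsilon+(j-1)\gamma/\sqrt n$ for $0\le j\le j^*=\lceil2\log n\rceil$. By \eqref{eq:Tan}, for a large enough constant $\gamma$, an optimal code $\mathcal C_j$ for $\epsilon_j$ has at most $C'4^{-j}M^*$ words, with $C'$ constant. Let $Q$ give weight at least $2^{-j-1}$ to the uniform distribution on $\mathcal C_j$.

If $M\ge8C'M^*$ and $\mathcal C_j$ covers $\bx$, then $Mp_Q(\bx)\ge2^{j+2}$. Put $\phi_j=2^{-j-2}$ for $j\ge0$ and $\phi_{-1}=1$. Summation by parts over the largest $j$ for which $\mathcal C_j$ covers $X^n$ gives
\[
\Phi_M(Q)\le\phi_{j^*}+\sum_{j=0}^{j^*}(\phi_{j-1}-\phi_j)\,\epsilon_j
\le n^{-2}+\epsilon-\frac{\gamma}{2\sqrt n}.
\]
This proves \eqref{eq:Phi}.

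A permutation-invariant $Q$ is described by polynomially many weights $w(\sigma)$. For $M=1,2,4,\dots$, minimize $\Phi_M$ over these weights to accuracy $1/n$ by the ellipsoid method. Stop at the first $M$ for which the weights found are certified to give $\Phi_M\le\epsilon-8/n$. By \eqref{eq:Phi}, this happens with $M=O(M^*)$.

Apply Theorem~\ref{thm:core}, with $2r<R(P|\Delta)$, to a schedule whose first $M$ entries include $\lfloor Mw(\sigma)\rfloor$ consecutive copies of each $\sigma$. We have $R_n(\tau)\ge R(\tau|\Delta)$, the function $R(\cdot|\Delta)$ is lower semicontinuous, and $\log M\le nR(P|\Delta)+o(n)$. Hence the types that violate the hypotheses of Theorem~\ref{thm:core} have exponentially small total probability. For the other types, rounding changes $\Lambda_\tau(M)$ by $o(1/n)$. By \eqref{eq:c3}, the first $M$ words have excess-distortion probability at most $\Phi_M+7/n+o(1/n)<\epsilon$.\hfill\IEEEQED

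\section{Concluding Remarks}\label{sec:end}
For memoryless sources with rational parameters and a positive guessing exponent, we have shown that permutation-invariant random guessing can be derandomized in polynomial time at the cost of a factor $1+\varepsilon$. The resulting list is optimal up to a constant that depends only on $\rho$ and $\varepsilon$. Several questions remain open.
\begin{itemize}
\item We have not determined the exact constant in $\Msync$. In particular, we do not prove that the factor $(1+\rho)^{1+\rho}$ can be replaced by $1$ for any source.
\item The list is synchronous. Its only state is the counter $m$, but cooperating guessers must divide the values of that counter among themselves.
\item The degree of the polynomial running time is large and grows as $\varepsilon$ decreases. We also give no efficient method for finding a successful index from $\bx$.
\item The constant-factor guarantees are averages over the source. For every individual sequence we prove only the bound of Proposition~\ref{prop:crude}, so the question of \cite{PZ} on complete coverings is not answered.
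\end{itemize}

\appendices
\section{Proof of Proposition~\ref{prop:bench}}\label{app:bench}
Conditioned on its random choices, a randomized strategy is a list. Hence $\Msync\le\Msym$. Independent queries with common distribution $Q$ have moment
\[
\sum_{m\ge0}\left((m+1)^\rho-m^\rho\right)\Ex\left[(1-p_Q(X^n))^m\right],
\]
with $p_Q$ as in Section~\ref{sec:proof_code}. This is convex in $Q$ and invariant under coordinate permutations. Averaging $Q$ over them gives $\Msym\le\Masync$.

For any list, $\Pt\{G\le m\}\le mp^*(\tau)$. Therefore $\Ex_\tau[G^\rho]\ge p^*(\tau)^{-\rho}/(1+\rho)$. Multiply by $P^n(\cT_\tau)=2^{-nD(\tau\Vert P)+O(\log n)}$, and let $\tau$ tend to an arbitrary distribution. By \eqref{eq:pstar}, $R_n(\tau)\ge R(\tau|\Delta)$ and lower semicontinuity, we obtain $\Msync\ge2^{nE_\rho-o(n)}$.

The last assertion uses the kernel rounding of \cite{BBFT}. Take any list, with number of queries $G$, and put $\beta=1+\rho$. At time $i$, choose one of its first $\lceil i/\beta\rceil$ queries uniformly and permute its coordinates uniformly. Let $T$ be the number of queries of this strategy. On $\cT_\tau$, the $i$-th query succeeds with probability at least $\Pt\{G\le\lceil i/\beta\rceil\}/\lceil i/\beta\rceil$. By Jensen's inequality, for real $m>0$,
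\[
\Pt\{T>m\}\le\Ex_\tau\exp\Bigl(-\sum_{\beta(G-1)<i\le m}\frac{1}{\lceil i/\beta\rceil}\Bigr).
\]
Use $1/\lceil i/\beta\rceil\ge\beta/(i+\beta)$ and compare the sum with an integral. This shows that the sum is at least $\beta\ln(m/(\beta G+1))$. Hence
\[
\Pt\{T>m\}\le\Ex_\tau\min\left\{1,\left(\frac{\beta G+1}{m}\right)^\beta\right\}.
\]
Integrating against $\rho m^{\rho-1}$ and averaging over $\tau$ gives $\Ex[T^\rho]\le\beta\,\Ex[(\beta G+1)^\rho]$. When $E_\rho>0$, we have $\Ex[G^\rho]\to\infty$, and the right side is $(1+o(1))\beta^{1+\rho}\Ex[G^\rho]$.\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:crude}}\label{app:crude}
Cut the coordinates into blocks of lengths $l_j\le l=\lceil\sqrt{\log n}\rceil$, all but the last of length $l$. For each joint type $V$ of length $l_j$, greedy covering finds in time $2^{O(l)}$ a set of at most $2^{l_jI(V)+O(\log l)}$ words such that every word with the first marginal type of $V$ has joint type $V$ with one of them. This is the type covering argument of \cite{CK}.

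Describe a block of a query by $V$ and an index in this set. The description is prefix-free and has $l_jI(V)+O(\log l)$ bits. The $m$-th query is obtained by parsing the binary digits of $m$ after the leading one, with a fixed output if parsing fails. This list is explicit.

Let $\bx\in\cT_\tau$, and let $W$ attain $R_n(\tau)$. At least $2^{nH_W(Y|X)-O(\log n)}$ words have joint type $W$ with $\bx$. There are only $2^{o(n)}$ sequences $(V_j)$ of block joint types. So one such sequence accounts for at least $2^{nH_W(Y|X)-o(n)}$ of these words, and it satisfies
\[
\sum_jl_jH_{V_j}(Y|X)\ge nH_W(Y|X)-o(n).
\]
By concavity, $\sum_jl_jH_{V_j}(Y)\le nH_W(Y)$. Hence $\sum_jl_jI(V_j)\le nR_n(\tau)+o(n)$. Covering block $j$ with joint type $V_j$ gives a successful query whose description has at most $nR_n(\tau)+o(n)$ bits.\hfill\IEEEQED

\end{document}
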